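# Exact Conversion Theorem and Minimal Depth of Universal Group CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The conversion theorem of Kumagai and Sannai turns fully-connected networks into group convolutional neural networks (CNNs). It requires index sets of product form, nested stabilizers and an invariant measure, and it leaves the invariant case open. This paper removes all three hypotheses and determines the exact error of conversion for ReLU networks with integrable final feature maps. The result holds for arbitrary continuous actions of a locally compact group, and it gives a necessary and sufficient condition for universality at each depth. If the input action is proper, two layers approximate every continuous equivariant map, whatever the output action. For every closed group of affine transformations of $\mathbb R^d$, three layers suffice, and we determine exactly when two do. For the general linear and affine groups with $d\ge2$, two layers fail for every continuous activation and every hidden index set.

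## 1 Introduction

A fully-connected neural network (FNN) with two layers and a continuous non-polynomial activation approximates any continuous function on a compact subset of $\mathbb R^n$ (Leshno et al., 1993). When the target respects a symmetry, one wants an approximator that respects it exactly. Group CNNs are the standard models for this purpose.

Kumagai and Sannai (2020) proposed to transfer universality from FNNs to group CNNs. Their theorem concerns maps $\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$ under two conditions:

- **(C1)** $\mathcal S=G/H_{\mathcal S}\times\mathcal B_{\mathcal S}$ and $\mathcal T=G/H_{\mathcal T}\times\mathcal B$, where $H_{\mathcal T}\le H_{\mathcal S}$.
- **(C2)** The measure in the first layer of the FNN is absolutely continuous with respect to a locally finite invariant measure on $\mathcal S$.

Let $E$ be a compact set of inputs, $\|\cdot\|_E$ the uniform norm over $E$, and $R_{\mathcal B}$ the restriction to $\mathcal B$. For an FNN $\phi$ with Lipschitz activation and $\epsilon>0$, the theorem asserts that some CNN $\Phi$ of the same depth satisfies
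$$\|R_{\mathcal B}\Phi-\phi\|_E\le\epsilon,\tag{1}$$
$$\|F-\Phi\|_E\le\|R_{\mathcal B}F-\phi\|_E+\epsilon\quad\text{for equivariant }F.\tag{2}$$
They note that (C2) excludes $\mathrm{GL}(d)$, as well as translations combined with scalings. They also ask whether (2) holds in the invariant case $H_{\mathcal T}=G$.

These cases share a difficulty. When an output point has a non-compact stabilizer, the last layer integrates over a set of infinite measure, so a small uniform error in the integrand gives no control of the output. We use neurons that vanish exactly on all remote translates of the inputs, and we identify what such neurons can approximate.

### 1.1 Related Works

**Universal approximation for equivariant maps.** Yarotsky (2022) treats compact groups, translations and $\mathrm{SE}(2)$. For finite groups, Ravanbakhsh (2020) shows that one hidden layer indexed by the group suffices, and Pacini et al. (2025) study the role of depth when the layer spaces are prescribed. Sonoda et al. (2022) prove two-layer universality for general groups. Their outputs are functions on $G$, and their approximation is uniform on compact subsets of $G$ and of a finite-dimensional input space. Sannai et al. (2024) reduce equivariant approximation on invariant compact sets to stabilizer-invariant approximation, taking the invariant approximators as given. We allow arbitrary stabilizers and arbitrary compact input sets, and our estimates are uniform on the whole output index set.

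**Pooling over non-compact sets.** MacDonald et al. (2022) construct convolutions for arbitrary Lie groups, and our first layer for affine groups is theirs. They pool over a compact subset of the group and obtain local invariance. Yao et al. (2026) make infinite sum pooling in DeepSets converge by inserting a power of the norm, and they prove universality with a further readout network. Our networks use only convolutions and a pointwise activation.

**Borrowed ideas.** Our averaging step uses the classical cutoff function of a proper action. It is closely related to frame averaging (Puny et al., 2022), weighted frames (Dym et al., 2024) and their non-compact versions (Shumaylov et al., 2024). What we need in addition is to realize the weighted integrand by neurons with controlled support. For two layers, this is dual to the support theorem for the Radon transform (Helgason, 1965). Our proof adapts the argument of Strichartz (1982), which multiplies by coordinate functions.

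### 1.2 Paper Organization and Our Contributions

Section 2 introduces limit sets and two measures of asymmetry. Section 3 defines the networks and states the main result, Theorem 5, which needs neither (C1) nor (C2). Section 4 derives the criterion for universality, answers the question about the invariant case, and classifies the closed affine groups by minimal depth. Section 5 concludes. The proofs are in the appendices.

## 2 Group Equivariance

### 2.1 Preliminaries

**Functional representation.** The group $G$ and the non-empty index sets $\mathcal S,\mathcal T$ are locally compact, $\sigma$-compact and Hausdorff. We write $\mathcal C_0$ for continuous real functions vanishing at infinity, with the supremum norm, and $\mathcal C_c$ for those with compact support. Put $X=\mathcal C_0(\mathcal S)$. Its dual $X^*$ consists of the finite signed Radon measures. Throughout, $E\subset X$ is non-empty and compact.

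**Group action.** The group has left Haar measure $dg$ and acts continuously on $\mathcal S$ and $\mathcal T$. We set
$$(gx)(s)=x(g^{-1}s),\qquad \langle gw,x\rangle=\langle w,g^{-1}x\rangle\qquad(x\in X,\ w\in X^*).$$
The action on $X$ is isometric and jointly continuous. The invariant elements of $\mathcal C_0(\mathcal T)$ form the space $\mathcal C_0(\mathcal T)^G$. An action is *proper* if $\{g:gC\cap C\ne\emptyset\}$ is compact for every compact $C$. The notation $g\to\infty$ means that $g$ leaves every compact subset of $G$.

**Definition 1 (Filter Space).** A *filter space* is a $G$-invariant linear subspace $W\subset X^*$ that separates the points of $X$ and for which every map $g\mapsto gw$, $w\in W$, is norm continuous.

A filter space always exists: take the span of the functionals $x\mapsto\int k(g)x(gs)\,dg$ with $k\in\mathcal C_c(G)$ and $s\in\mathcal S$. If $\nu$ is an invariant Radon measure of full support, we may take $W=\mathcal C_c(\mathcal S)\nu$. For affine actions on $\mathbb R^d$, we always take $W=\mathcal C_c(\mathbb R^d)\,ds$.

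We fix $W$, and *weak* refers to the topology $\sigma(X,W)$.

### 2.2 Group Equivariant Maps and Limit Sets

A map $F:X\to\mathcal C_0(\mathcal T)$ is *equivariant* if $F[gx]=gF[x]$ for all $g$ and $x$. The *invariant case* is the case of a trivial action on $\mathcal T$.

**Definition 2 (Limit Sets).** For $Z\subset X$, let $\operatorname{hull}_2Z$ be its weakly closed convex hull. For $L\ge3$, let $\operatorname{hull}_LZ$ be its weak closure. With $K$ ranging over the compact subsets of $G$, put
$$E_K=\{g^{-1}x:x\in E,\ g\notin K\},\qquad \Lambda_L(E)=\bigcap_K\operatorname{hull}_LE_K .$$

These limit sets are closed. They are $G$-invariant because $hE_K=E_{Kh^{-1}}$. They are empty when $G$ is compact, and in general $\Lambda_2\supset\Lambda_3=\Lambda_4=\cdots$.

**Definition 3 (Defects).** Let $\mathcal B\subset\mathcal T$ be closed and $\phi:E\to\mathcal C_0(\mathcal B)$ continuous. Define
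$$\alpha(\phi)=\tfrac12\sup\big\{|\phi[x](t)-\phi[gx](gt)|:\ g\in G,\ \ x,gx\in E,\ \ t,gt\in\mathcal B\big\},$$
$$\beta_L(\phi)=\inf_{b\in\mathcal C_0(\mathcal T)^G}\ \sup_{x\in E\cap\Lambda_L(E)}\|\phi[x]-R_{\mathcal B}b\|_\infty .$$
In these two formulas an empty supremum is $0$.

Thus $\alpha$ measures the failure of equivariance, and $\beta_L$ measures how far $\phi$ is from a single invariant output on the limit set.

## 3 Fully-connected and Group Convolutional Neural Networks

### 3.1 Fully-connected Neural Networks

An FNN alternates bounded affine maps with a pointwise activation $\rho:\mathbb R\to\mathbb R$. The number of layers is the number of affine maps. All activations in this paper are continuous. We use only the continuity of the FNN to be converted, so our theorems are stated for continuous maps $\phi$.

We say that $\rho$ has a *dead zone* if it vanishes on a non-empty open interval but not everywhere. Examples are ReLU, its powers, clipped ReLU and soft thresholding. Such a function is not a polynomial.

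### 3.2 Group Convolutional Neural Networks

**Definition 4 (Regular CNN).** A *regular CNN* with $L\ge2$ layers is a map $\Phi=C_L\circ\rho\circ\cdots\circ\rho\circ C_1$ whose hidden features are functions on $G$ with finitely many channels, where
$$
\begin{aligned}
C_1[x](g,i)&=\langle gw_i,x\rangle+c^1_i,\\
C_\ell[y](g,i)&=\sum_j\int_Gk^\ell_{ij}(g^{-1}h)\,y(h,j)\,dh+c^\ell_i\qquad(1<\ell<L),\\
C_L[y](t)&=\sum_j\int_Gu_j(g^{-1}t)\,y(g,j)\,dg+b(t).
\end{aligned}
$$
The parameters are $w_i\in W$, $k^\ell_{ij}\in\mathcal C_c(G)$, $u_j\in\mathcal C_c(\mathcal T)$, $c^\ell_i\in\mathbb R$ and $b\in\mathcal C_0(\mathcal T)^G$.

The network is *defined on $E$* if each integral in $C_L$ converges absolutely for all $x\in E$ and $t\in\mathcal T$. It is *summable on $E$* if each channel entering $C_L$ belongs to $L^1(G)$ for all $x\in E$.

A regular CNN is equivariant wherever it is defined. A summable one is defined on $GE$ and takes values in $\mathcal C_0(\mathcal T)$. In the invariant case the two notions coincide, once channels with $u_j=0$ are deleted. When $W=\mathcal C_c(\mathcal S)\nu$, every layer has the form of a biased group convolution of Kumagai and Sannai (2020).

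### 3.3 Conversion Theorem

**Theorem 5 (Exact Conversion Theorem).** *Let $G$ act continuously on $\mathcal S$ and $\mathcal T$, let $\rho$ have a dead zone, and let $L\ge2$. Let $\mathcal N_L$ be the set of $L$-layer regular CNNs that are summable on $E$.*

*(i) For every closed $\mathcal B\subset\mathcal T$ and every continuous $\phi:E\to\mathcal C_0(\mathcal B)$,*
$$\inf_{\Phi\in\mathcal N_L}\|R_{\mathcal B}\Phi-\phi\|_E\le\max\{\alpha(\phi),\beta_L(\phi)\}.\tag{3}$$
*Equality holds if $\rho^{-1}(0)$ is an interval, as it is for ReLU. It also holds if $L\ge3$, or if $[0,1]E=E$.*

*(ii) For every continuous $\phi:X\to\mathcal C_0(\mathcal T)$ and $\epsilon>0$, there are $\Phi\in\mathcal N_L$ and a compact $K\subset G$ such that every equivariant $F:X\to\mathcal C_0(\mathcal T)$ satisfies*
$$\|F-\Phi\|_E\le\|F-\phi\|_{K^{-1}E}+\beta_L(\phi|_E)+\epsilon.\tag{4}$$

If the action on $\mathcal T$ is proper, the last layer integrates over a compact set for each $t$. Every regular CNN is then defined on $X$, and the dead zone is unnecessary.

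**Theorem 6 (Conversion for Proper Output Actions).** *Let the action on $\mathcal T$ be proper and the action on $\mathcal S$ arbitrary. Let $\rho$ be non-polynomial and $L\ge2$, and let $\Phi$ range over all $L$-layer regular CNNs.*

*(i) Suppose that $\mathcal B$ is closed and that $\mathcal B\cap GC$ is compact for every compact $C\subset\mathcal T$. Then $\inf_\Phi\|R_{\mathcal B}\Phi-\phi\|_E=\alpha(\phi)$ for every continuous $\phi:E\to\mathcal C_0(\mathcal B)$.*

*(ii) Theorem 5(ii) holds with $\beta_3$ in place of $\beta_L$.*

Both theorems are proved in Appendix B.

**Comparison with the original theorem.** Theorem 6(i) applies under (C1) whenever $H_{\mathcal T}$ is compact. If $H_{\mathcal T}$ is trivial, then $\alpha=0$, and we obtain (1) with two layers and without (C2). If $E$ is also invariant, then $\|F-\Phi\|_E=\|R_{\mathcal B}F-R_{\mathcal B}\Phi\|_E$, which gives (2).

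**Remarks on the additional terms.** Inequality (1) needs the correction $\alpha$ even under (C1) and (C2). Let $S_3$ act on $\mathcal S=\mathcal T=\{1,2,3\}$, and take $\mathcal B=\{1\}$, $E=[0,1]^3$ and $\phi[x]=x(2)$. Every equivariant map then has error at least $\alpha(\phi)=1/2$.

The set $K^{-1}E$ in (4) equals $E$ when $E$ is invariant, but it cannot be replaced by $E$ in general. Let $S_2$ permute two coordinates, let $\mathcal T$ be a point, and take
$$E=(\{2\}\times[-1,0])\cup([0,1]\times\{2\}),\qquad \phi=1-\mathrm{ReLU}(x_1-1).$$
The invariant function $F=\frac12+\operatorname{sgn}(x_1+x_2-2)$ is at distance $1/2$ from $\phi$ on $E$. It is at distance at least $1$ from every continuous invariant function.

## 4 Universal Approximation Theorems for Equivariant Maps

### 4.1 Universal Approximation Theorem for General Actions

We say that *$L$ layers are universal for $\mathcal T$* if, for every compact $E$, every continuous equivariant $F:X\to\mathcal C_0(\mathcal T)$ is a uniform limit on $E$ of $L$-layer regular CNNs defined on $E$.

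**Theorem 7 (Criterion for Universality).** *Let $\rho$ have a dead zone and let $L\ge2$. The following are equivalent:*

1. *$L$ layers are universal for every $G$-space $\mathcal T$.*
2. *$L$ layers are universal for the one-point space.*
3. *$\Lambda_L(E)\subset\{0\}$ for every compact $E\subset X$.*

*In particular, if these conditions hold at some depth, they hold at depth three.*

**Theorem 8 (Universal Approximation by Two Layers).** *Let $\rho$ have a dead zone. Suppose that $\langle gw,x\rangle\to0$ as $g\to\infty$ for all $w\in W$ and $x\in X$, which holds whenever the action on $\mathcal S$ is proper. Then two layers are universal for every $\mathcal T$. The approximators can be chosen to be continuous equivariant maps from all of $X$ to $\mathcal C_0(\mathcal T)$.*

**Applicable cases.** Theorem 8 covers all actions of compact groups, and all closed isometry groups of Euclidean and hyperbolic spaces. Singular orbits need not be removed, and $F$ need not be Lipschitz.

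It also covers transitive actions of connected simple Lie groups with finite centre that preserve an infinite Radon measure $\nu$, with $W=\mathcal C_c(\mathcal S)\nu$. For these groups, a unitary representation without non-zero invariant vectors has matrix coefficients vanishing at infinity (Howe and Moore, 1979). Applying this to $L^2(\nu)$ verifies the hypothesis for $x\in\mathcal C_c(\mathcal S)$, and density gives it for all $x$.

**Inapplicable cases.** If $x\ne0$ has a non-compact stabilizer, then $x\in\Lambda_3(\{x\})$, and the conditions of Theorem 7 fail at every depth. Theorem 5 still describes the best approximation.

**The invariant case.** Assume the hypotheses of Theorem 8, and let $G$ act trivially on $\mathcal T$. Choosing $b=\phi[0]$ shows that $\beta_L=0$, so (4) becomes
$$\|F-\Phi\|_E\le\|F-\phi\|_{K^{-1}E}+\epsilon$$
at every depth $L\ge2$. For invariant $E$ this is exactly (2). For arbitrary $E$ and a given continuous $F$, Theorem 8 yields $\|F-\Phi\|_E\le\epsilon$, which implies (2).

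The question of Kumagai and Sannai thus has a positive answer for proper input actions and activations with a dead zone. Theorem 10(a) below shows that the answer is negative for activations such as $\tanh$.

### 4.2 Universal Approximation Theorem for Affine Groups

Let $G$ be a closed subgroup of the group $\mathrm{Aff}(d)$ of invertible affine maps, acting on $\mathcal S=\mathbb R^d$. Let $\overline G$ be its closure in the vector space of all affine maps, and put $\partial G=\overline G\setminus G$. Write $A_a$ for the linear part of $a$. It is singular for every $a\in\partial G$.

**Theorem 9 (Minimal Depth for Affine Groups).** *Let $\rho$ have a dead zone. Three layers are universal for every $G$-space $\mathcal T$. Two layers have this property if and only if the following condition holds:*

**(K)** *There is a countable set of non-zero vectors that meets $\ker A_a$ for every $a\in\partial G$.*

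| Group | Linear parts in $\partial G$ | Minimal depth |
|---|---|---|
| Volume-preserving groups, such as Poincaré and $\mathrm{SL}(d)\ltimes\mathbb R^d$ | none | 2 |
| Translations, rotations and scalings together | zero | 2 |
| Translations and coordinatewise scalings | each kills a coordinate vector | 2 |
| Invertible upper triangular $2\times2$ matrices | uncountably many one-dimensional kernels | 3 |
| $\mathrm{GL}(d)$ and $\mathrm{Aff}(d)$, $d\ge2$ | all singular matrices | 3 |

### 4.3 Lower Bounds for Arbitrary Hidden Layers

The need for a dead zone, and for a third layer, persists beyond regular CNNs. A *general two-layer CNN* is a map
$$\Phi[x](t)=\int_\Omega k(t,r)\,\rho\big(\langle w_r,x\rangle+c(r)\big)\,d\nu(r)+b(t).\tag{5}$$
Here $G$ acts on a $\sigma$-finite measure space $(\Omega,\nu)$ by measure-preserving maps. The functions $k,c,b$ are invariant, and $w_r\in X^*$ satisfies $w_{gr}=gw_r$. We assume that $k(t,r)$, $c(r)$ and $\langle w_r,x\rangle$ are measurable in $r$. The network is *defined on $E$* if (5) converges absolutely for all $x\in E$ and all $t$. This class allows infinitely many channels, arbitrary hidden stabilizers and singular filters.

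**Theorem 10 (Limits of Two Layers).** *In each of the following cases, there are a compact $E$ and a $1$-Lipschitz equivariant map that is not a uniform limit on $E$ of general two-layer CNNs defined on $E$.*

*(a) $G=\mathcal S=\mathbb Z$, $\mathcal T$ is a point, and $\rho$ has no dead zone.*

*(b) $G$ is $\mathrm{GL}(d)$ or $\mathrm{Aff}(d)$ with $d\ge2$, $\mathcal S=\mathbb R^d$, $\mathcal T$ is a point or $\mathbb R^d$, and $\rho$ is arbitrary.*

*(c) $G\le\mathrm{Aff}(d)$ is closed, contains all translations and violates (K), $\mathcal S=\mathbb R^d$, $\mathcal T$ is a point, and $\rho$ is arbitrary.*

Hence two-layer shift-invariant CNNs on $\mathbb Z$ are universal exactly when the activation has a dead zone. Two-layer FNNs with $\tanh$ do approximate the map in (a) uniformly on $E$, so (2) fails in the invariant case for this activation.

Theorems 7–9 are proved in Appendix C, and Theorem 10 in Appendix D.

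## 5 Conclusion

The error of converting an FNN into a summable ReLU group CNN is determined by its failure of equivariance and by its behaviour on a limit set. The limit set is formed from weakly closed convex hulls at depth two and from weak closures at every greater depth. This settles the invariant case for proper input actions and gives the minimal depth for all closed affine groups.

Two problems remain. Our proofs give no bound on the number of channels. Also, the necessity in Theorem 7 concerns regular CNNs, and other hidden index sets may help in cases not covered by Theorem 10.

## Appendix A. Properties of Hidden Layers

### A.1 Generators

Let $\mathcal V_1$ consist of the functions $x\mapsto\langle w,x\rangle+c$ with $w\in W$ and $c\in\mathbb R$. Let $\mathcal V_{\ell+1}$ be spanned by the constants and the functions
$$x\mapsto\int_Gk(h)\,\rho(v(h^{-1}x))\,dh,\qquad k\in\mathcal C_c(G),\ v\in\mathcal V_\ell .\tag{6}$$
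By induction and left invariance, a channel of the $\ell$-th layer before activation has the form $g\mapsto v(g^{-1}x)$ with $v\in\mathcal V_\ell$. Conversely, any finite family in $\mathcal V_\ell$ is realized by placing networks side by side. The $L$-layer regular CNNs are therefore exactly the maps
$$\Phi[x](t)=b(t)+\sum_{j=1}^N\int_Gu_j(g^{-1}t)\,\rho(v_j(g^{-1}x))\,dg,\qquad v_j\in\mathcal V_{L-1}.\tag{7}$$

Fix a closed ball $D\subset X$ centred at $0$ and containing $E$. Let $\mathcal U$ be the uniform closure on $D$ of the *cylinder functions*
$$x\mapsto\psi(\langle w_1,x\rangle,\dots,\langle w_n,x\rangle),\qquad \psi\in\mathcal C(\mathbb R^n),\ w_i\in W.$$
Elements of $\mathcal U$ are bounded, weakly continuous and uniformly norm continuous on $D$. The space $\mathcal U$ is stable under composition with $\rho$. The formula $(hf)(x)=f(h^{-1}x)$ defines an isometric action on $\mathcal U$, and $h\mapsto hf$ is continuous by Definition 1. By the Stone–Weierstrass theorem, $\mathcal U$ restricts to a dense subspace of $\mathcal C(Y)$ for every compact $Y\subset D$.

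**Lemma 11.** *Let $\rho$ be non-polynomial. For every $\ell\ge1$ we have $\mathcal V_\ell\subset\mathcal U$, and both $\operatorname{span}(\rho\circ\mathcal V_\ell)$ and $\mathcal V_{\ell+1}$ are dense in $\mathcal U$. Moreover, if $Z\subset D$ and $y\in D\setminus\operatorname{hull}_LZ$, then some $v\in\mathcal V_{L-1}$ satisfies $v(y)>0>\sup_Zv$, where $\sup\emptyset=-\infty$.*

*Proof.* The function (6) is the Bochner integral $\int k(h)\,h(\rho\circ v)\,dh$ in $\mathcal U$. Hence $\mathcal V_\ell\subset\mathcal U$ by induction. Letting $k$ run through an approximate identity gives $\rho\circ\mathcal V_\ell\subset\overline{\mathcal V_{\ell+1}}$.

Suppose that $\mathcal V_1\subset\overline{\mathcal V_\ell}$, as is true for $\ell=1$. Then the closed span of $\rho\circ\mathcal V_\ell$ contains $\rho\circ\mathcal V_1$. By the theorem of Leshno et al., it contains every cylinder function. Thus $\overline{\mathcal V_{\ell+1}}=\mathcal U$, and the induction continues.

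For $L=2$, the last assertion is the Hahn–Banach separation theorem for $\sigma(X,W)$. For $L\ge3$, a basic weak neighbourhood of $y$ misses $Z$. Some cylinder function therefore equals $1$ at $y$ and $-1$ on $Z$. Approximate it within $1/2$ by an element of $\mathcal V_{L-1}$. ∎

### A.2 Approximation with Prescribed Zeros

Call $v$ *quiet on $Z$* if the closure of $v(Z)$ lies in the interior of $\rho^{-1}(0)$.

**Lemma 12.** *Let $\rho$ have a dead zone, let $Z\subset D$, and let $Y\subset D$ be compact. Every $f\in\mathcal C(Y)$ that vanishes on $Y\cap\operatorname{hull}_LZ$ is a uniform limit on $Y$ of linear combinations of functions $\rho\circ v$, where each $v\in\mathcal V_{L-1}$ is quiet on $Z$.*

*Proof.* Put $\mathcal V=\mathcal V_{L-1}$. This is a linear space containing the constants, so we may keep it fixed and precompose the outer function $\rho$ with an invertible affine map of $\mathbb R$. Some component of $\rho^{-1}(0)$ is a non-degenerate interval with a finite endpoint. We may thus assume that $\rho=0$ on $[-1,0]$ and that $\rho(\tau)\ne0$ for some arbitrarily small $\tau>0$.

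Let $\rho_+=\rho\,\mathbf 1_{[0,\infty)}$, which is continuous, and set
$$\mathcal O=\Big\{v\in\mathcal V:\ \sup_Zv<0,\ \ \sup_Dv-\inf_Dv<1\Big\}.$$
This set is open in $\mathcal V$ for the uniform norm on $D$, and it is stable under subtracting positive constants. For $v\in\mathcal O$, either $v\le0$ on $D$ or $\inf_Dv>-1$. In the first case $\rho_+\circ v=0$ on $D$. In the second, $v$ is quiet on $Z$ and $\rho_+\circ v=\rho\circ v$ on $D$. It therefore suffices to approximate $f$ from the span of $\rho_+\circ\mathcal O$.

Let $\mathcal M$ be the space of finite signed Radon measures on $Y$ that annihilate $\rho_+\circ\mathcal O$, and let $m\in\mathcal M$. The function $P(\tau)=\int_0^\infty\rho_+(\tau-c)\,dc$ has derivative $\rho_+$. By Fubini's theorem,
$$\int_YP\circ v\,dm=0\qquad(v\in\mathcal O).$$
Differentiating in a direction $\tilde v\in\mathcal V$ gives $\int_Y\tilde v\,(\rho_+\circ v)\,dm=0$. Hence $\tilde vm\in\mathcal M$.

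By iteration, the measure $(\rho_+\circ v)m$ annihilates the algebra generated by $\mathcal V$. This algebra contains the constants and separates points, so it is dense in $\mathcal C(Y)$. Consequently
$$(\rho_+\circ v)\,m=0\qquad(v\in\mathcal O).$$

Let $y\in Y\setminus\operatorname{hull}_LZ$, and take $v$ from Lemma 11. For a suitable small $\lambda>0$, we have $\lambda v\in\mathcal O$ and $\rho_+(\lambda v(y))\ne0$. Thus $m$ vanishes near $y$. It follows that every $m\in\mathcal M$ is supported in $\operatorname{hull}_LZ$ and annihilates $f$. The Hahn–Banach theorem finishes the proof. ∎

### A.3 Vanishing on the Limit Set

**Lemma 13.** *Let the network (7) be summable on $E$. Suppose that $L\ge3$, or that $\rho^{-1}(0)$ is an interval, or that $[0,1]E=E$. Then $\Phi[x]=b$ for all $x\in E\cap\Lambda_L(E)$.*

*Proof.* We may assume that $G$ is non-compact. Fix $v=v_j$ and put $f=\rho\circ v\in\mathcal U$. Since $D\cap\Lambda_L(E)$ is invariant, it suffices to show that $f$ vanishes on this set.

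Given $\eta>0$, choose a compact neighbourhood $V$ of the identity such that $\|hf-f\|_D\le\eta$ for $h\in V$. Write $|V|$ for its Haar measure. For $y\in E$,
$$|f(g^{-1}y)|\le\eta+\frac1{|V|}\int_{gV}|f(h^{-1}y)|\,dh .$$
The integral tends to $0$ as $g\to\infty$, by summability. Hence $f(g^{-1}y)\to0$. The convergence is uniform in $y\in E$, because $E$ is compact, $f$ is uniformly continuous and the action is isometric. Therefore
$$\inf_K\sup_{E_K}|f|=0.\tag{8}$$
For $L\ge3$, the claim follows from the weak continuity of $f$.

For $L=2$, the sets $J_K=\overline{v(E_K)}\subset\mathbb R$ are non-empty, compact and decreasing in $K$. By (8), $\rho$ vanishes on their intersection $J$. If $x\in\Lambda_2(E)$, then $\min J_K\le v(x)\le\max J_K$ for all $K$, since $v$ is affine and weakly continuous. Compactness gives $\min J\le v(x)\le\max J$.

If $\rho^{-1}(0)$ is an interval, this implies $f(x)=0$. If $[0,1]E=E$, every $J_K$ is an interval containing $v(0)$. Then $J$ is an interval, and again $f(x)=0$. ∎

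## Appendix B. Proof of Conversion Theorem

### B.1 Proof of Theorem 5(ii)

We prove a slightly more general statement.

**Proposition 14.** *Let $\rho$ have a dead zone. Let $\phi:GE\to\mathcal C_0(\mathcal T)$ be continuous on $K^{-1}E$ for every compact $K\subset G$, and let $\epsilon>0$. There are a compact $K$ and a network (7), with every $v_j$ quiet on $E_K$, such that (4) holds for all equivariant $F:GE\to\mathcal C_0(\mathcal T)$.*

*Proof.* Write $\beta=\beta_L(\phi|_E)$. Choose $b\in\mathcal C_0(\mathcal T)^G$ such that the compact set
$$E^*=\{x\in E:\|\phi[x]-b\|_\infty\ge\beta+\epsilon/2\}$$
misses $\Lambda_L(E)$. The closed sets $\operatorname{hull}_LE_K$ decrease as $K$ grows. Hence $E^*\cap\operatorname{hull}_LE_K=\emptyset$ for some compact neighbourhood $K$ of the identity. Put $Y=K^{-1}E$.

**Cutoff.** On $GE$, define
$$\gamma(y)=\min\{1,\operatorname{dist}(y,\operatorname{hull}_LE_K)\},\qquad \Gamma(y)=\int_G\gamma(g^{-1}y)\,dg,$$
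where $\gamma=1$ if the hull is empty. The integrand vanishes outside $K$ when $y\in E$, and outside $K^{-1}K$ when $y\in Y$. Thus $\Gamma$ is finite, invariant and continuous on $Y$.

Since $\Gamma$ is positive on $E^*$, there is $c>0$ with $\Gamma\ge c$ on $E^*$. Let $\chi=\gamma/\max\{\Gamma,c\}$. For $x\in E$,
$$\theta(x):=\int_K\chi(g^{-1}x)\,dg=\frac{\Gamma(x)}{\max\{\Gamma(x),c\}}\in[0,1],$$
and $\theta=1$ on $E^*$.

**Averaging.** For $x\in E$, set
$$\Psi[x]=b+\int_K\chi(g^{-1}x)\;g\big(\phi[g^{-1}x]-b\big)\,dg .$$
Let $F$ be equivariant and put $\delta=\|F-\phi\|_Y$. Then
$$F[x]-\Psi[x]=(1-\theta(x))(F[x]-b)+\int_K\chi(g^{-1}x)\;g\big(F[g^{-1}x]-\phi[g^{-1}x]\big)\,dg .$$
The integral has norm at most $\theta(x)\delta$. If $\theta(x)<1$, then $x\notin E^*$, so $\|F[x]-b\|_\infty\le\delta+\beta+\epsilon/2$. Hence $\|F-\Psi\|_E\le\delta+\beta+\epsilon/2$.

**Realization.** By a partition of unity, $\phi-b$ is a uniform limit on $Y$ of finite sums $\sum_i\psi_i(y)u_i$ with $\psi_i\in\mathcal C(Y)$ and $u_i\in\mathcal C_c(\mathcal T)$. Each product $\chi\psi_i$ vanishes on $Y\cap\operatorname{hull}_LE_K$. Lemma 12 therefore provides $v_j\in\mathcal V_{L-1}$, quiet on $E_K$, and $u_j\in\mathcal C_c(\mathcal T)$ such that
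$$\sup_{y\in Y}\Big\|\chi(y)(\phi[y]-b)-\sum_j\rho(v_j(y))\,u_j\Big\|_\infty\le\frac{\epsilon}{2|K|}.$$
Define $\Phi$ by (7). For $x\in E$, all its integrands vanish outside $K$. Thus $\Phi$ is summable on $E$, and $\|\Phi-\Psi\|_E\le\epsilon/2$. ∎

### B.2 Proof of Theorem 5(i)

We use a standard form of the Stone–Weierstrass theorem. A *fibre* of a family of functions is a maximal set on which all of them are constant.

**Lemma 15.** *Let $Q$ be compact Hausdorff, $\mathcal A\subset\mathcal C(Q)$ a subalgebra, and $\phi\in\mathcal C(Q)$. If on each fibre of $\mathcal A$ some $a\in\mathcal A$ satisfies $|\phi-a|<\delta$, then $\operatorname{dist}(\phi,\mathcal A)\le\delta$.*

*Proof.* Let $q:Q\to\mathbb R^{\mathcal A}$ be the evaluation map. The sets $q(Q)\setminus q(\{|\phi-a|\ge\delta\})$, $a\in\mathcal A$, form an open cover of $q(Q)$. Take a finite subordinate partition of unity $(p_j)$, with corresponding elements $a_j$. Then $\sum_j(p_j\circ q)a_j$ is within $\delta$ of $\phi$. It belongs to $\overline{\mathcal A}$, because $p_j\circ q\in\overline{\mathcal A+\mathbb R}$ by the Stone–Weierstrass theorem. ∎

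**An algebra of approximable maps.** Let $\mathcal A$ consist of the continuous maps $F:E\to\mathcal C_0(\mathcal T)$ with the following two properties:

- $F[gx]=gF[x]$ whenever $x,gx\in E$.
- $F$ is constant on $E\cap\Lambda_L(E)$, with value in $\mathcal C_0(\mathcal T)^G$.

This is an algebra under pointwise multiplication. Each $F\in\mathcal A$ extends equivariantly to $GE$. The extension is continuous on each $K^{-1}E$, because $K\times E\to K^{-1}E$ is a quotient map. Proposition 14 with $\phi=F$ shows that $F$ is a uniform limit of elements of $\mathcal N_L$.

Let $Q=E\times(\mathcal B\cup\{\infty\})$, where the second factor is the one-point compactification. We regard $\phi$ and the elements of $\mathcal A$ as continuous functions on $Q$ that vanish on $E\times\{\infty\}$.

**The fibres.** Let $x\in E\setminus\Lambda_L(E)$ and $t\in\mathcal B$, and let $(x',t')\in Q$ lie outside the orbit of $(x,t)$. Choose $K$ with $x\notin\operatorname{hull}_LE_K$. With the convention $g\infty=\infty$, the compact set $K^{-1}(x',t')$ misses $(x,t)$. There are therefore non-negative functions $\gamma\in\mathcal C(X)$ and $u\in\mathcal C_c(\mathcal T)$ such that

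- $\gamma(x)u(t)>0$,
- $\gamma=0$ on $\operatorname{hull}_LE_K$,
- $\gamma(g^{-1}x')u(g^{-1}t')=0$ for all $g\in K$.

Define
$$F[y](\tau)=\int_G\gamma(g^{-1}y)\,u(g^{-1}\tau)\,dg.\tag{9}$$
For $y\in E$ only $g\in K$ contributes, and $F$ vanishes on $E\cap\Lambda_L(E)$ by the invariance of the limit set. Hence $F\in\mathcal A$. Moreover, $F[x](t)>0=F[x'](t')$.

The fibre of $(x,t)$ thus lies in one orbit. Taking $t'=\infty$ shows that $\mathcal A$ attains every constant value on it. The oscillation of $\phi$ on this fibre is at most $2\alpha(\phi)$, so some element of $\mathcal A$ is within $\alpha(\phi)$ of $\phi$ there.

Every other fibre lies in $\big((E\cap\Lambda_L(E))\times\mathcal B\big)\cup(E\times\{\infty\})$. On this set, the constant maps $x\mapsto b$ with $b\in\mathcal C_0(\mathcal T)^G$ achieve errors arbitrarily close to $\beta_L(\phi)$. Lemma 15 now gives (3).

**Equality.** Every $\Phi\in\mathcal N_L$ satisfies $\Phi[x](t)=\Phi[gx](gt)$, so its error is at least $\alpha(\phi)$. Under any of the three stated conditions, Lemma 13 shows that its error is also at least $\beta_L(\phi)$. ∎

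### B.3 Proof of Theorem 6

(i) The lower bound follows from equivariance. For the upper bound, let $\mathcal A'$ be the algebra of continuous invariant functions on $X\times\mathcal T$ that vanish outside $X\times GC$ for some compact $C$. By the assumption on $\mathcal B$, these functions restrict to continuous functions on $Q$ that vanish on $E\times\{\infty\}$. By properness, $\mathcal A'$ contains (9) for all $\gamma\in\mathcal C(X)$ and $u\in\mathcal C_c(\mathcal T)$. In particular, it does not vanish identically at any point of $E\times\mathcal B$.

Let $(x,t)$ and $(x',t')$ lie in distinct orbits. Take a compact neighbourhood $C$ of $t$, and let $K=\{g:g^{-1}t'\in C\}$, which is compact. Choose $\gamma,u\ge0$ with $\operatorname{supp}u\subset C$ whose product is positive at $(x,t)$ and zero on $K^{-1}(x',t')$. Then (9) separates the two points. As in B.2, Lemma 15 gives $\operatorname{dist}(\phi,\mathcal A')\le\alpha(\phi)$.

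It remains to approximate $F\in\mathcal A'$ on $E\times\mathcal B$. Let $C$ be a non-empty compact set associated with $F$, and take $u_0\in\mathcal C_c(\mathcal T)$, non-negative and positive on $C$. Put
$$U(t)=\int_Gu_0(g^{-1}t)\,dg,\qquad u=\frac{u_0}{\max\{U,\min_CU\}}.$$
Then $\int u(g^{-1}t)\,dg\le1$, with equality on $GC$. Hence
$$F(x,t)=\int_Gu(g^{-1}t)\,F(g^{-1}x,g^{-1}t)\,dg .$$
For $t\in\mathcal B$, only $g$ in a fixed compact set $K$ contributes, because $\mathcal B\cap G\operatorname{supp}u$ is compact and the action is proper.

By Lemma 11 and a partition of unity, $F$ is a uniform limit on $K^{-1}E\times\operatorname{supp}u$ of sums $\sum_j\rho(v_j(y))\tilde u_j(\tau)$ with $v_j\in\mathcal V_{L-1}$ and $\tilde u_j\in\mathcal C(\mathcal T)$. The networks (7) with $u_j=u\tilde u_j$ and $b=0$ then converge uniformly to $F$ on $E\times\mathcal B$.

(ii) Apply Theorem 5(ii) with ReLU, three layers and $\epsilon/2$. In the resulting expression (7), each function $t\mapsto\int|u_j(g^{-1}t)|\,dg$ is continuous, invariant and zero outside $G\operatorname{supp}u_j$. It is therefore bounded. By Lemma 11, each $\mathrm{ReLU}\circ v_j\in\mathcal U$ is a uniform limit on $D$ of elements of $\operatorname{span}(\rho\circ\mathcal V_{L-1})$. Substituting sufficiently good approximations changes the network by at most $\epsilon/2$ on $E\times\mathcal T$. ∎

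## Appendix C. Proofs of Universal Approximation Theorems

### C.1 Proof of Theorem 7

Assume statement 3, and let $F$ be continuous and equivariant. Since $F[0]$ is invariant, $\beta_L(F|_E)=0$. Theorem 5(ii) with $\phi=F$ gives statement 1, which clearly implies statement 2.

Suppose that statement 3 fails, so that $0\ne x\in\Lambda_L(E)$ for some $E$. Then $G$ is non-compact. The set $E'=[0,1](E\cup\{x\})$ is compact, and $E'\cap\Lambda_L(E')$ contains both $x$ and $0$. By Lemma 13, every invariant $L$-layer regular CNN defined on $E'$ has $\Phi[x]=\Phi[0]$. The invariant function $\|\cdot\|_\infty$ cannot be approximated on $E'$, so statement 2 fails. ∎

### C.2 Proof of Theorem 8

For a proper action, $g\mapsto\langle gw,x\rangle$ has compact support whenever $w$ and $x$ do. Approximating $w$ and $x$ in norm gives the decay hypothesis.

Under this hypothesis, $\langle w,g^{-1}x\rangle\to0$ uniformly for $x$ in any compact set. Every $w\in W$ thus vanishes on $\Lambda_2(E)$. Hence $\Lambda_2(E)\subset\{0\}$, and Theorem 7 applies.

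For the last assertion, take the approximators from Proposition 14. The assertion is clear if $G$ is compact. Otherwise $v_j(0)\in\overline{v_j(E_K)}$, so $\rho$ vanishes near $v_j(0)$. For any compact $E'\subset X$, the functions $g\mapsto\rho(v_j(g^{-1}x))$, $x\in E'$, are then supported in a common compact set. Thus $\Phi$ is defined, $\mathcal C_0(\mathcal T)$-valued and continuous on every compact subset of $X$. Since $X$ is a metric space, $\Phi$ is continuous on $X$. ∎

### C.3 Proof of Theorem 9

We verify the criterion of Theorem 7. Note that $g^{-1}y=y\circ g$.

**A compactification.** Let $M=\overline G\cup\{\infty\}$ be the one-point compactification of $\overline G$. It is metrizable, and $G$ is open in it. Define
$$\Theta:E\times M\to L^\infty(\mathbb R^d),\qquad \Theta(y,a)=y\circ a,\qquad\Theta(y,\infty)=0 .$$
This map is continuous for $\sigma(L^\infty,W)$. At finite $a$, this follows from dominated convergence. If $\|a_n\|\to\infty$, pass to a subsequence along which $a_n/\|a_n\|$ converges to a non-zero affine map. Its zero set is Lebesgue null, and $|a_n(s)|\to\infty$ outside that set. Dominated convergence applies again.

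The compact sets $M_K=M\setminus\operatorname{int}K$ decrease to $\partial G\cup\{\infty\}$, and $E_K\subset\Theta(E\times M_K)$.

**Three layers.** Let $x\in\Lambda_3(E)$. Then $x$ belongs to each compact set $\Theta(E\times M_K)$. By compactness, either $x=0$, or $x=y\circ a$ with $y\in E$ and $a\in\partial G$. In the second case $x$ is constant along $\ker A_a\ne\{0\}$. Since $x$ vanishes at infinity, $x=0$.

**Sufficiency of (K).** For $e\ne0$, write $N_e=\{a:A_ae=0\}$. Suppose that $\partial G\subset\bigcup_{n\ge1}N_{e_n}$, and let $x\in\Lambda_2(E)$.

The barycentres $\int\Theta\,dm$ of the probability measures on $E\times M_K$ form a compact convex set. This set contains $E_K$, and hence $x$. By compactness of the space of probability measures on $E\times M$, a single measure $m$ supported in $E\times(\partial G\cup\{\infty\})$ has barycentre $x$.

Put $P_n=\partial G\setminus(N_{e_1}\cup\dots\cup N_{e_n})$. We claim that
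$$x(s)=\int_{E\times P_n}y(a(s))\,dm(y,a)\qquad(s\in\mathbb R^d,\ n\ge0).\tag{10}$$
For $n=0$, this holds almost everywhere by the choice of $m$, and everywhere by continuity.

Given (10), replace $s$ by $s+\lambda e_{n+1}$ and let $\lambda\to\infty$. The left side tends to $0$. The integrand is unchanged for $a\in N_{e_{n+1}}$ and tends to $0$ otherwise. The integral over $E\times(P_n\setminus P_{n+1})$ is therefore zero, which proves (10) for $n+1$. Since $P_n$ decreases to the empty set, $x=0$.

**Necessity of (K).** Call a set *small* if it is covered by countably many sets $N_e$, and suppose that $\partial G$ is not small. The union of its small relatively open subsets is small, by second countability. Let $P$ be the complement of this union in $\partial G$. Then $P$ is non-empty and closed, and none of its non-empty relatively open subsets is small. Single points of $\partial G$ are small, so $P$ has no isolated points.

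The set
$$O=\Big\{(a_1,\dots,a_d)\in P^d:\ \bigcap_i\ker A_{a_i}=\{0\}\Big\}$$
is open. It is also dense. Indeed, choose the $a_i$ successively in prescribed non-empty open subsets of $P$. As long as the common kernel contains a vector $e\ne0$, choose the next element outside $N_e$. Each such step lowers the dimension.

Mycielski's theorem (Kechris, 1995, Theorem 19.1) states the following. If $P$ is a non-empty Polish space without isolated points and $O\subset P^d$ is open and dense, then some Cantor set $C\subset P$ has all its $d$-tuples of distinct points in $O$. Such a set $C$ meets each $N_e$ in fewer than $d$ points. A non-atomic probability measure $m$ on $C$ therefore satisfies
$$m(N_e)=0\quad\text{for all }e\ne0.\tag{11}$$

For any probability measure $m$ satisfying (11) and any $y\in X$, the function
$$x(s)=\int y(a(s))\,dm(a)\tag{12}$$
belongs to $X$. It is clearly continuous. If $|s_n|\to\infty$ and $s_n/|s_n|\to e$, then $|a(s_n)|\to\infty$ for all $a\notin N_e$, so $x(s_n)\to0$.

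Take $y>0$, so that $x\ne0$, and let $E=\{y\}$. Each $a\in C$ is a limit of elements of $G$ that leave every compact subset of $G$. Hence
$$\langle w,y\circ a\rangle\le\sup_{z\in E_K}\langle w,z\rangle$$
for all $w\in W$ and all compact $K$. Integrating in $a$ gives the same inequality for $x$. By the separation theorem, $x\in\Lambda_2(E)$. ∎

## Appendix D. Proof of Theorem 10

### D.1 Proof of (a)

The case $\rho\equiv0$ is trivial, so assume that $\rho$ vanishes on no non-empty open interval. For $j\in\mathbb N$, put
$$\kappa_j(\delta)=\min_{|a|\le j}\int_{a-\delta}^{a+\delta}|\rho(\tau)|\,d\tau,$$
which is positive for $\delta>0$. Choose disjoint finite sets $I_i\subset\mathbb Z$, $i\ge1$, with $|I_i|\ge1/\kappa_i(i^{-2})$. Let $p=1/i$ on $I_i$, and let $p=0$ elsewhere. Since $\kappa_j(1/(ij))\ge\kappa_i(i^{-2})$ for $i\ge j$,
$$\sum_{n\in\mathbb Z}\kappa_j(p(n)/j)=\infty\quad\text{for every }j.\tag{13}$$
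The set $E=\{x:|x|\le p\}$ is compact in $\mathcal C_0(\mathbb Z)$ and carries the product topology.

Let (5) be defined on $E$, and let $\pi=|k|\nu$, which is an invariant measure. The function
$$I(x)=\int_\Omega\big|\rho(\langle w_r,x\rangle+c(r))\big|\,d\pi(r)$$
is finite on $E$, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem, it is bounded on a subset of $E$ obtained by fixing finitely many coordinates. Draw each remaining coordinate $x(n)$ independently and uniformly from $[-p(n),p(n)]$. Then $\mathbb E\,I(x)<\infty$.

Let
$$U_{j,n}=\{r:\ |w_r(n)|\ge1/j,\ \ \|w_r\|_1+|c(r)|\le j\}.$$
By invariance, $\pi(U_{j,n})$ does not depend on $n$. For fixed $j$, each $r$ belongs to at most $j^2$ of these sets.

Suppose that $r\in U_{j,n}$, that the coordinate $n$ is free, and that $p(n)>0$. Given the other coordinates, $\langle w_r,x\rangle+c(r)$ is uniform on an interval with centre in $[-j,j]$ and half-length in $[p(n)/j,\,j]$. Its image under $|\rho|$ thus has expectation at least $\kappa_j(p(n)/j)/(2j)$. Tonelli's theorem gives
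$$\mathbb E\,I(x)\ge\frac{\pi(U_{j,0})}{2j^3}\sum_{n\text{ free}}\kappa_j(p(n)/j).$$
By (13), all the sets $U_{j,n}$ are $\pi$-null. Hence $w_r=0$ for $\pi$-almost every $r$, and $\Phi$ is constant. It cannot approximate $\|\cdot\|_\infty$ on $E$. ∎

### D.2 Proof of (b) and (c)

The next lemma uses the extra invariance acquired by a limit of translates, in the spirit of the Mautner phenomenon.

**Lemma 16.** *Let $G\le\mathrm{Aff}(d)$, and let a subgroup $H\le G$ fix $t_0\in\mathcal T$. Let $C$ be a compact subset of the closure of $H$ among affine maps. Let $m$ be a probability measure on $C$ satisfying (11), let $y\in X$, and define $x$ by (12). Suppose that for each $a\in C$ there are $h_n\in H$ such that $a\circ h_n=a$ and $x\circ h_n\to0$ pointwise.*

*Then every general two-layer CNN defined on $E=[0,1]y\cup\{x\}$ satisfies $\Phi[x](t_0)=\Phi[0](t_0)$.*

*Proof.* The measure $\pi=|k(t_0,\cdot)|\nu$ is $H$-invariant. For a bounded continuous function $z$ on $\mathbb R^d$, put
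$$f_z(r)=\big|\rho(\langle w_r,z\rangle+c(r))\big|.$$
Then $f_{z\circ h}(r)=f_z(hr)$ for $h\in H$.

Fix $\lambda\in[0,1]$ and $a\in C$, and let $z=\lambda y\circ a$. Approximating $a$ by elements of $H$ and applying Fatou's lemma gives
$$\int f_z\,d\pi\le\int f_{\lambda y}\,d\pi<\infty.$$
Let $q(r)=\min\{1,|\langle w_r,x\rangle|\}$. We have $f_z(h_nr)=f_z(r)$. Since $w_r$ is a finite measure, we also have $q(h_nr)\to0$. Invariance and dominated convergence yield
$$\int q f_z\,d\pi=\int q(h_nr)f_z(r)\,d\pi(r)\longrightarrow0 .$$
Thus $f_z=0$ almost everywhere on $\{q>0\}$.

Apply this to a countable dense set of pairs $(\lambda,a)$. By continuity, for $\pi$-almost every $r$ with $q(r)>0$, the function $\rho(\,\cdot+c(r))$ vanishes on
$$\{\lambda\langle w_r,y\circ a\rangle:\ \lambda\in[0,1],\ a\in C\}.$$
This set is a compact interval containing $0$. By (12), it also contains $\langle w_r,x\rangle$. The integrands of (5) at $t_0$ for the inputs $x$ and $0$ therefore both vanish at such $r$. Where $q(r)=0$, they are equal. ∎

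For (c), take $H=G$, and take $C$, $m$ and $y$ from the necessity proof in C.3. For $a\in C$, let $h_n$ be the translation by $ne$, where $0\ne e\in\ker A_a$. Lemma 16 shows that the error in approximating $\|\cdot\|_\infty$ on $E$ is at least $\|x\|_\infty/2>0$.

For (b), take $H=\mathrm{GL}(d)$, and let $t_0$ be the single point or the origin. Let $C$ be the set of orthogonal projections of rank one, with its rotation-invariant probability measure $m$. Condition (11) holds because $d\ge2$. Take $y(s)=|s|^2e^{-|s|^2}$. Then $x$ is even and non-zero, and $x(0)=0$.

Given $a\in C$, choose coordinates $(s_1,s')\in\mathbb R\times\mathbb R^{d-1}$ in which $a(s_1,s')=(s_1,0)$. Fix a unit vector $e'\in\mathbb R^{d-1}$ and put
$$h_n(s_1,s')=(s_1,\ n^2s'+ns_1e').$$
Then $a\circ h_n=a$, and $|h_ns|\to\infty$ for every $s\ne0$. Hence $x\circ h_n\to0$ pointwise, and Lemma 16 applies.

If $\mathcal T$ is a point, take $F=\|\cdot\|_\infty$. If $\mathcal T=\mathbb R^d$, take
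$$F[z](t)=\sup_{s\in\mathbb R^d}\min\{|z(t+s)|,\ |z(t-s)|\}.$$
The function $F[z]$ is continuous because $z$ is uniformly continuous. It vanishes at infinity because $\max\{|t+s|,|t-s|\}\ge|t|$. The map $F$ is $1$-Lipschitz, and it is equivariant because affine maps preserve midpoints.

In both cases $F[x](t_0)=\|x\|_\infty$ and $F[0](t_0)=0$. Every general two-layer CNN defined on $E$ therefore has error at least $\|x\|_\infty/2>0$. ∎
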